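# A Short Proof of Convergence for Adaptive Learning with Feedback and Equicontinuous Updates

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

When agents learn, their beliefs determine their actions, and their actions shape the data from which they learn next. A standard model of this loop is the Robbins-Monro (1951) procedure with feedback,

$$\hat\theta_{n+1}=\hat\theta_n+a_nM_n(\hat\xi_n,\hat\theta_n),\qquad \hat\xi_{n+1}=R_n(\hat\xi_0,\dots,\hat\xi_n;\ \hat\theta_0,\dots,\hat\theta_{n+1};\ Z_{n+1}),\tag{1.1}$$

in which $\hat\theta_n$ is a belief, $\hat\xi_n$ a state and $Z_n$ exogenous noise. Kushner and Clark (1978) (KC) studied such recursions in Euclidean space through a limiting ordinary differential equation (ODE), and Kuan and White (1994) applied their theory to economic learning. Berman and Shwartz (1989) treated Banach spaces without feedback. Chen and White (1994) (CW) combined the two settings. Their main result, CW's theorem 3.1, says that the interpolated beliefs have limits solving $\dot\theta=\overline M(\theta)$, and that beliefs which return infinitely often to a compact part of a domain of attraction converge.

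This paper gives a short proof of that theorem, with a correction. **As printed, the theorem is false.** It asks only that each $M_n$ be continuous, and a scalar example shows that this is not enough. We add one hypothesis: the $M_n$ are equicontinuous. CW's proof uses this tacitly, and it is automatic when $M_n$ does not depend on $n$. CW also state their condition on the feedback in two forms, which turn out to be inequivalent. We can use their second form as printed. The first form suffices if its tolerance does not depend on the window length, and a second example shows that it fails otherwise.

Subject to these two points, we obtain all of CW's conclusions, for their general metric, with a merely continuous $\overline M$ and without uniqueness of solutions. Both points enter the proof through a single property of the sample path. Under CW's other assumptions, that property is also necessary for their conclusion about the ODE. The argument therefore reaches that conclusion in every case in which it is true.

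The idea is to differentiate the limit path. A difference quotient of the interpolated beliefs is an average of updates. On a short window the beliefs stay near one point $x$, so this average is close to the average obtained with beliefs frozen at $x$. By assumption, the frozen average tends to $\overline M(x)$. This identifies the derivative.

The usual route, followed by KC, Kushner and Yin (2003) and CW, cuts a time interval into many blocks, freezes the belief on each, and shows that the accumulated error vanishes. In CW the blocks also shrink with $n$, and the error is split into three interpolated processes. Here the recursion is examined on one fixed window, with one frozen belief and one error term. The feedback condition reduces to a statement about a single date, and convergence follows from one crossing argument without cases.

Several ingredients are borrowed. Interpolation, the Arzelà-Ascoli theorem, frozen beliefs and the use of crossings come from KC. Letting $n\to\infty$ on a short window before shrinking the window is the device of H.-F. Chen's (2002) trajectory-subsequence method. CW use it too, for the Lyapunov estimate in their lemma A.1. Our necessity statement is in the spirit of Wang, Chong and Kulkarni (1996). Other approaches need more structure. Benaïm (1996) works with a flow in finite dimensions. Liu, Chen and Zhang (2025) assume Lipschitz updates and Markov noise in finite dimensions. Karandikar and Rao (2024) argue directly in a Banach space, for a mean field of contraction type.

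Section 2 presents the two examples. Section 3 states the assumptions and the main theorem. Section 4 derives a version for the projected recursion in a Hilbert space, with uniformly bounded, equicontinuous updates. Section 5 summarizes, and the appendix contains the proofs. All references to CW are to the draft of August 1994; we have not compared it with the journal version of 1998.

## 2. EXAMPLES

Both examples are deterministic, with beliefs in $K=[-1,1]$. In both, the mean field is $\overline M(\theta)=-\theta$, whose equilibrium $0$ attracts all of $K$. Proposition 3.3 checks them against CW's assumptions.

**Example 2.1: (Updates That Are Not Equicontinuous)**

There is no state. Put $a_n=1/(n+1)$ and $x_n=n/(n+1)$. The points $x_n$ are distinct and isolated, so there are continuous functions $\varphi_n:K\to[0,1]$ with disjoint supports and $\varphi_n(x_n)=1$. Let

$$M_n(\theta)=-(1-\varphi_n(\theta))\,\theta+\frac{\varphi_n(\theta)}{n+2},\qquad \hat\theta_0=0 .$$

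At any fixed $\theta$ we have $M_n(\theta)=-\theta$ for all but at most one $n$. However, $x_n+a_nM_n(x_n)=x_{n+1}$. Hence $\hat\theta_n=x_n\to1$. □

**Example 2.2: (Feedback That Detects Movement)**

Take $a_n=1/(n+2)$, $M_n(\xi,\theta)=\xi\in[-1,1]$, $\hat\theta_0=0$ and $\hat\xi_0=1$. The state obeys

$$\xi_{n+1}=\begin{cases}-\theta_{n+1}&\text{if }\theta_{n+1}=\theta_n,\\ -\operatorname{sign}\theta_{n+1}&\text{if }\theta_{n+1}\ne\theta_n\text{ and }|\theta_{n+1}|\ge1/2,\\ \xi_n&\text{otherwise.}\end{cases}$$

A belief frozen at $x$ produces the update $-x$ from date 1 on. The actual beliefs always have $\hat\xi_n=\pm1$. They move back and forth forever, turning each time they reach or pass $\pm1/2$. □

## 3. THE RECURSION AND ITS ALMOST-SURE LIMITS IN A BANACH SPACE

We keep CW's numbering of the assumptions.

**ASSUMPTION A.1:** $\{Z_n\}$ is a process on a complete probability space $(\Omega,F,\mathbb P)$, with values in a bounded subset $G$ of a real separable Banach space.

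**ASSUMPTION A.2:** (a) $(\Xi,r_\Xi)$ and $(K,r)$ are compact convex subsets of real separable Banach spaces, compactness being for the stated metrics, and $0\in K$. The metric $r$ is translation invariant and induces a vector topology. Integrals of $K$-valued cadlag functions are defined as long as they remain in $K$, and they converge when the integrands converge uniformly on bounded intervals. (b) Each $M_n:\Xi\times K\to K$ is continuous.

That $r$ induces a vector topology is implicit in CW, whose proof uses it. Their further requirement that certain convex hulls of updates be bounded is automatic, since these hulls lie in $K$.

**ASSUMPTION A.3:** The random gains $a_n>0$ are nonincreasing, with $a_n\to0$ and $\sum a_n=\infty$ almost surely.

**ASSUMPTION A.4:** Each $R_n$ is a Borel map into $\Xi$.

**ASSUMPTION A.5:** The initial values $\hat\xi_0\in\Xi$ and $\hat\theta_0\in K$ are measurable and independent of $\{Z_n\}$.

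Set $t_n=\sum_{i<n}a_i$ and $m(t)=\max\{n:t_n\le t\}$, with $m(t)=0$ for $t<0$. Let $y$ be the piecewise linear path with $y(t_n)=\hat\theta_n$, extended by $\hat\theta_0$ to negative times. Its shifts are $\theta^n(t)=y(t_n+t)$.

For a sequence $\mu$ in $K$, let $\xi_n(\mu)$ be the states generated from $\hat\xi_0$ by the second equation of (1.1), with $\mu$ in place of the beliefs. We write $\xi_n(x)$ when $\mu$ is constant at $x$.

**ASSUMPTION A.6:** There is a map $\overline M:K\to K$ such that (a) $\overline M$ is continuous, and (b) for all $x\in K$, $T>0$ and $\varepsilon>0$,

$$\lim_n\mathbb P\Big[\sup_{j\ge n}\ \max_{0\le t\le T}\ r\Big(\sum_{i=m(jT)}^{m(jT+t)-1}a_i\,[M_i(\xi_i(x),x)-\overline M(x)],\ 0\Big)\ge\varepsilon\Big]=0 .$$

Call a pair of sequences $(\mu,\nu)$ *admissible* if both are constant, or if one is constant and the other is $\{\hat\theta_n\}$.

**ASSUMPTION A.7:** Almost surely, for all $q_1,q_2,\varepsilon>0$ there is a $\delta>0$ with the following property. For every admissible pair and every subsequence $\{n'\}$, the conditions

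(1) $\limsup_{n'}\ \sup_{-q_2\le j,l\le q_1}r(\mu_{n'+j},\mu_{n'+l})\le\delta$,

(2) $\limsup_{n'}\ \sup_{-q_2\le j\le q_1}r(\nu_{n'+j},\mu_{n'+j})\le\delta$

imply

(3) $\limsup_{n'}\ \sup_{0\le j\le q_1}r_\Xi(\xi_{n'+j}(\mu),\xi_{n'+j}(\nu))\le\varepsilon$.

With integer offsets $j,l$, this is CW's non-interpolated form, which we call the *index form*. Their *time form* has real offsets, with $m(t_{n'}+j)$ in place of $n'+j$, and likewise for $l$. Below, "A.7 holds" means that either the index form holds, or the time form holds with $\delta$ independent of $q_1$ and $q_2$.

The added hypothesis is the following.

**ASSUMPTION E:** For each $\eta>0$ there is a $\gamma>0$ such that, for all $n$,

$$r_\Xi(\xi,\xi')\le\gamma\ \text{ and }\ r(x,x')\le\gamma\quad\Longrightarrow\quad r(M_n(\xi,x),M_n(\xi',x'))\le\eta .$$

A *solution* of $\dot\theta=\overline M(\theta)$ is a continuous $K$-valued path with

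$$\theta(t+s)-\theta(t)=\int_t^{t+s}\overline M(\theta(v))\,dv,\qquad 0<s\le1 .$$

A nonempty set $A\subset K$ is *asymptotically stable* if for each $\varepsilon>0$ there is a $\delta>0$ such that every solution starting within $\delta$ of $A$ stays within $\varepsilon$ of $A$ and tends to $A$. Its domain of attraction $da(A)$ consists of the points from which every solution tends to $A$.

As in CW, $\Theta^*$ is the set of asymptotically stable equilibria, and $da(\Theta^*)$ is the union of their domains of attraction. The result below also holds if $\Theta^*$ is instead any asymptotically stable set.

**THEOREM 3.1:** *Suppose that A.1 - A.6 hold and that $\hat\theta_n\in K$ for all $n$, almost surely. Then, almost surely:*

*(i) The family $\{\theta^n\}$ is uniformly bounded and equicontinuous in the metric $r$.*

*(ii) Every subsequence of $\{\theta^n\}$ has a further subsequence converging uniformly on bounded intervals. If A.7 and E hold, every limit is differentiable in the metric $r$ and is a solution of $\dot\theta=\overline M(\theta)$.*

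*(iii) Let A.7 and E hold, and let $C\subset da(\Theta^*)$ be compact. If $\hat\theta_n\in C$ infinitely often, then $\inf_{\theta\in\Theta^*}r(\hat\theta_n,\theta)\to0$.*

To isolate what A.7 and E contribute, fix a countable dense set $D\subset K$. Define the actual and the frozen updates as step functions of time:

$$u(t)=M_i(\hat\xi_i,\hat\theta_i),\qquad u_x(t)=M_i(\xi_i(x),x),\qquad i=m(t).$$

For a step function $f$, the average $\langle f\rangle_{\tau,s}=s^{-1}\int_\tau^{\tau+s}f$ is a finite convex combination of its values. We say that a sample path has the *freezing property* if for each $\varepsilon>0$ there is a $\delta>0$ such that, for each $x\in D$, each $s\in(0,1]$ and all sufficiently large $\tau$,

$$\sup_{\tau\le v\le\tau+s}r(y(v),x)\le\delta\quad\Longrightarrow\quad r(\langle u\rangle_{\tau,s},\langle u_x\rangle_{\tau,s})\le\varepsilon .\tag{3.1}$$

**PROPOSITION 3.2:** *Suppose only that A.1 - A.6 hold and that $\hat\theta_n\in K$ for all $n$, almost surely. For almost every sample path, the freezing property holds if and only if every limit of $\{\theta^n\}$ solves the ODE. When it holds, so does the conclusion of Theorem 3.1(iii).*

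**PROPOSITION 3.3:** *Example 2.1 satisfies A.1 - A.6 and both forms of A.7. Example 2.2 satisfies A.1 - A.6, E, and the time form of A.7 with $\delta$ depending on $q_1,q_2$. In both, the beliefs stay in $K=da(\{0\})$, no limit of $\{\theta^n\}$ solves the ODE, and $\hat\theta_n\not\to0$.*

**Remark 3.4:**

(a) CW's proof takes the smallest continuity tolerance $\eta^n$ of the $M_j$ over a block of indices, and then invokes A.7 with it. Since A.7 concerns a limit superior, this step needs $\eta^n$ to stay away from zero. Assumption E supplies that.

(b) CW's sufficient condition for A.7 gives the version used here. Suppose that $\xi_{n+1}=\rho_n(\xi_n,\theta_{n+1},Z_{n+1})$, where $\rho_n$ has Lipschitz constants $c_0<1$ in $\xi$ and $c_1$ in $\theta$. Iterating $p$ times gives

$$r_\Xi(\xi_n(\mu),\xi_n(\nu))\le c_0^p\operatorname{diam}\Xi+c_1\sum_{j<p}c_0^j\,r(\mu_{n-j},\nu_{n-j}).$$

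Any fixed number of steps eventually fits into a time interval of length $q_2$. Letting $n'\to\infty$ and then $p\to\infty$, we obtain the time form with $\delta=\varepsilon(1-c_0)/(1+c_1)$, whatever $q_1$ and $q_2$ are.

## 4. THE PROJECTED RECURSION IN A HILBERT SPACE

CW give a separate proof for their projected recursion (their theorem 4.1). With the corresponding uniformity, no new argument is needed.

Let $\mathbb H$ be a real Hilbert space with orthonormal basis $e_0,e_1,\dots$. Let $P_k$ be the projection onto the span of $e_0,\dots,e_k$, and let $k(n)\to\infty$. On each ball $K_B=\{x:\|x\|\le B\}$, the weak topology is given by

$$d(x,x')=\sum_{j\ge0}2^{-j}\,|\langle x-x',e_j\rangle| .$$

Let $\Xi$ be a bounded subset of a separable Hilbert space, with a metric for its weak topology. Given maps $M_n:\Xi\times\mathbb H\to\mathbb H$ and $\overline M:\mathbb H\to\mathbb H$, consider (1.1) with $P_{k(n)}M_n$ in place of $M_n$.

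**THEOREM 4.1:** *Assume A.1 and A.3 - A.5, and fix $B$. Suppose that, with $(K,r)=(K_B,d)$:*

*(a) the $M_n$ satisfy E and are bounded in norm on $\Xi\times K_B$, uniformly in $n$;*

*(b) $\overline M$ is weakly sequentially continuous, and A.6(b) holds with $P_{k(i)}$ applied to each summand;*

*(c) A.7 holds on the event $\{\sup_n\|\hat\theta_n\|\le B\}$.*

*Then, almost surely on this event, the paths $\theta^n$ are uniformly Lipschitz in norm, and all conclusions of Theorem 3.1 hold in $(K_B,d)$.*

If the hypotheses hold for every integer $B$, the theorem covers almost every bounded sample path. The uniform bound in (a) corresponds to the constant that CW's proof of equicontinuity treats as independent of $n$.

## 5. SUMMARY

With equicontinuous updates and A.7 in the sense of Section 3, the ODE for learning with feedback follows from one difference quotient, and convergence from one crossing argument. Neither qualification can simply be dropped. We make no claim about CW's randomly truncated algorithm, or about their kernel applications, in which the updates are not uniformly bounded in norm.

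## 6. MATHEMATICAL APPENDIX

**Definitions and Notations:**

Write $|z|=r(z,0)$. By translation invariance, $|\cdot|$ is symmetric and subadditive. Put

$$w(h)=\sup\{|\lambda z|:0\le\lambda\le h,\ z\in K\}.$$

Compact sets in a topological vector space are bounded, so $w(h)\to0$ as $h\downarrow0$.

Assumption A.6(b) says that a sequence decreasing in $n$ tends to zero in probability. It therefore tends to zero almost surely. We discard the resulting null sets for $T=1$ and $x\in D$, together with the null sets in the other hypotheses. The rest of the argument concerns one fixed sample path.

The recursion gives, for $\tau\ge0$ and $s>0$,

$$\frac{y(\tau+s)-y(\tau)}{s}=\langle u\rangle_{\tau,s}\in K .\tag{a.1}$$

Consequently, for all real $t$ and $t'$,

$$r(y(t),y(t'))\le w(|t-t'|).\tag{a.2}$$

**LEMMA A.1:** *For each $\varepsilon>0$ there is an $\eta>0$ such that, if $x_j,x_j'\in K$ and $r(x_j,x_j')\le\eta$ for all $j$, then $r(\sum\lambda_jx_j,\sum\lambda_jx_j')\le\varepsilon$ for every finite set of convex weights $\lambda_j$.*

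**Proof:** If the topology is locally convex, choose a convex neighborhood of $0$ inside the $\varepsilon$-ball, and an $\eta$-ball inside that neighborhood. This covers norms, weak topologies and all the metrics that CW mention.

For any other metric allowed by A.2(a), we use the theorem of Lawson (1976): a compact convex subset of a Hausdorff topological vector space, each point of which has a base of convex relative neighborhoods, is affinely homeomorphic to a subset of a Hausdorff locally convex space. To check its hypothesis, note that a convex combination of points of $K$ within $1/k$ of $x$ is the integral over $[0,1]$ of a step function within $1/k$ of the constant $x$. By A.2(a), the convex hulls of the relative $1/k$-balls about $x$ therefore shrink to $x$. The homeomorphism and its inverse are uniformly continuous by compactness, so the locally convex case transfers to $K$. □

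**LEMMA A.2:** *For $x\in D$ and $0<s\le1$, we have $\langle u_x\rangle_{\tau,s}\to\overline M(x)$ as $\tau\to\infty$.*

**Proof:** Let $S(t)=\int_0^t(u_x(v)-\overline M(x))\,dv$. The sum in A.6(b), with $T=1$, equals $S(t_{m(j+t)})-S(t_{m(j)})$. Moreover, $|S(v)-S(t_{m(v)})|\le2w(a_{m(v)})\to0$ as $v\to\infty$. Hence

$$\sup_{0\le t\le1}|S(j+t)-S(j)|\to0\qquad\text{as the integer }j\to\infty .$$

The increment $S(\tau+s)-S(\tau)$ is a signed sum of at most three such increments, so it tends to $0$. Divide by $s$. □

**LEMMA A.3:** *Assumptions A.7 and E imply the freezing property.*

**Proof:** Given $\varepsilon$, take $\eta$ from Lemma A.1 and then $\gamma$ from E. Let $\delta_0$ be the number that A.7 provides for the tolerance $\gamma/2$, with $q_1=q_2=1$ in the index form. Put $\delta=\min(\gamma,\delta_0)/3$. We claim that for each $x\in K$ and all large $i$,

$$r(\hat\theta_i,x)\le2\delta\quad\Longrightarrow\quad r_\Xi(\hat\xi_i,\xi_i(x))\le\gamma .\tag{a.3}$$

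Suppose that this fails along a subsequence $\{n'\}$, and apply A.7 to $\mu\equiv x$ and $\nu=\{\hat\theta_n\}$. Condition (1) is trivial. In the index form, (2) holds because consecutive iterates are at distance at most $w(a_n)\to0$. In the time form, choose $q_1=q_2=q$ with $w(2q)\le\delta$. For large $n'$, each iterate in (2) is a value of $y$ at a time within $2q$ of $t_{n'}$, so by (a.2) it is within $3\delta\le\delta_0$ of $x$. In either form, (3) at offset $0$ contradicts the choice of $\{n'\}$. This proves (a.3).

Now let $v$ be large, let $r(y(v),x)\le\delta$, and put $i=m(v)$. Then $r(\hat\theta_i,x)\le\delta+w(a_i)\le2\delta\le\gamma$. By (a.3) and E, $r(u(v),u_x(v))\le\eta$. Averaging over $v\in[\tau,\tau+s]$ with Lemma A.1 gives (3.1). □

**PROOF OF THEOREM 3.1:** (i) The path $y$ stays in the compact convex set $K$, and (a.2) is a common modulus of continuity for all its shifts.

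(ii) By (i) and the Arzelà-Ascoli theorem, every sequence of shifts of $y$ has a subsequence converging uniformly on bounded intervals. Let $\theta$ be the limit of $y(\tau_k+\cdot)$, where $\tau_k\to\infty$ are any real times.

Given $\varepsilon>0$, take $\delta$ from the freezing property (Lemma A.3), and choose $h\in(0,1]$ with $w(h)\le\delta/2$. Fix $t$, $s\in(0,h]$, and $x\in D$ with $r(x,\theta(t))<\delta/2$. For large $k$, (a.2) keeps $y$ within $\delta$ of $x$ on $[\tau_k+t,\tau_k+t+s]$. Thus (a.1) and (3.1) give

$$r\Big(\frac{y(\tau_k+t+s)-y(\tau_k+t)}{s},\ \langle u_x\rangle_{\tau_k+t,\,s}\Big)\le\varepsilon .$$

Let $k\to\infty$, using Lemma A.2. Then let $x\to\theta(t)$ within $D$, using the continuity of $\overline M$. We obtain

$$r\Big(\frac{\theta(t+s)-\theta(t)}{s},\ \overline M(\theta(t))\Big)\le\varepsilon\qquad\text{for all }t\text{ and all }s\in(0,h].\tag{a.4}$$

Since $h$ does not depend on $t$ and $\overline M\circ\theta$ is continuous, $\theta$ has the two-sided derivative $\overline M(\theta(t))$.

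The integrated form follows from the same bound. Any difference quotient of $\theta$ is the mean of the $N$ quotients over an equal subdivision, and these lie in $K$ by (a.1). By (a.4) and Lemma A.1, this mean differs by $o(1)$, as $N\to\infty$, from the mean of $\overline M(\theta)$ at the left endpoints. By A.2(a), the latter tends to the integral average.

(iii) Take a limit of $\{\theta^n\}$ along indices with $\hat\theta_n\in C$. It is a solution starting in $C$, so it tends to an asymptotically stable set $A$. Here $A$ is a single point of $\Theta^*$, or is $\Theta^*$ itself if $\Theta^*$ is taken to be a stable set. Write $g(x)=\inf_{a\in A}r(x,a)$. It follows that $\liminf_{t\to\infty}g(y(t))=0$.

Suppose that $\limsup_{t\to\infty}g(y(t))>2\varepsilon>0$. Take $\delta\in(0,\varepsilon)$ from the definition of asymptotic stability. Since $g\circ y$ is continuous, there are times $\sigma_k<\sigma_k'$, with $\sigma_k\to\infty$, such that

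$$g(y(\sigma_k))=\delta,\qquad g(y(\sigma_k'))=2\varepsilon,\qquad g\circ y\ge\delta\ \text{ on }[\sigma_k,\sigma_k'] .$$

By the proof of (ii), a subsequence of $y(\sigma_k+\cdot)$ converges to a solution $\theta$ with $g(\theta(0))=\delta$. By stability, $g(\theta(t))\le\varepsilon$ for all $t\ge0$, and $g(\theta(T))<\delta$ for some $T>0$.

For large $k$ in the subsequence, uniform convergence gives $g\circ y<2\varepsilon$ on $[\sigma_k,\sigma_k+T]$. Hence $\sigma_k+T<\sigma_k'$, and so $g(y(\sigma_k+T))\ge\delta$. In the limit, $g(\theta(T))\ge\delta$, a contradiction. Therefore $g(\hat\theta_n)\to0$. □

**PROOF OF PROPOSITION 3.2:** The preceding proof used A.7 and E only to obtain the freezing property. This proves sufficiency and the last assertion.

Conversely, suppose that every limit of $\{\theta^n\}$ is a solution. Given $\varepsilon$, take $\eta$ from Lemma A.1 for $\varepsilon/2$. By uniform continuity, choose $\delta$ so that $r(x,x')\le\delta$ implies $r(\overline M(x),\overline M(x'))\le\eta$.

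Suppose that (3.1) fails for some $x\in D$ and $s\in(0,1]$ along times $\tau_k\to\infty$. Pass to a subsequence along which $y(\tau_k+\cdot)\to\theta$. By (a.2), $\theta$ is also the limit of $\theta^{m(\tau_k)}$, so it is a solution. It stays within $\delta$ of $x$ on $[0,s]$. By (a.1),

$$\langle u\rangle_{\tau_k,s}\to s^{-1}\int_0^s\overline M(\theta(v))\,dv .$$

Lemma A.1, applied to Riemann sums, puts this limit within $\varepsilon/2$ of $\overline M(x)$. By Lemma A.2, $\langle u_x\rangle_{\tau_k,s}\to\overline M(x)$. So (3.1) holds at $\tau_k$ for large $k$, a contradiction. □

**PROOF OF PROPOSITION 3.3:** In both examples take $Z_n\equiv0$. Assumptions A.1 - A.5 are immediate. For each fixed $x$, all but finitely many summands in A.6(b) vanish, so A.6 holds with $\overline M(x)=-x$.

In Example 2.1 take $\Xi=\{0\}$, so that both forms of A.7 are trivial. The only limit of $\{\theta^n\}$ is the constant $1$, which does not solve $\dot\theta=-\theta$.

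In Example 2.2 take $\Xi=[-1,1]$. Assumption E is clear. The beliefs stay in $K$, because each step has length at most $1/2$ and is directed toward $0$ whenever $|\hat\theta_n|\ge1/2$. The path $y$ has unit speed, and successive turning points are at least $1$ apart. So $y$ oscillates by at least $\min(q/2,1)$ on every interval of length $q$ in $[0,\infty)$. In particular, $\hat\theta_n$ does not converge. No limit path tends to $0$, and hence none solves the ODE.

It remains to check the time form of A.7. Put $q=q_1+q_2$ and take $0<\delta<\min(\varepsilon,q/4,1/2)$. For two constant sequences, (2) implies (3), since $\xi_n(x)=-x$ for $n\ge1$. If one sequence is constant and the other is $\{\hat\theta_n\}$, then (2) would bound the oscillation of $y$ on the windows by $2\delta+o(1)$. As $2\delta<\min(q/2,1)$, this is impossible, and the implication holds vacuously. □

**PROOF OF THEOREM 4.1:** Choose $B'\ge B$ so that $K_{B'}$ contains the values of all the $M_n$ on $\Xi\times K_B$, and of $\overline M$ on the weakly compact set $K_B$. By (a.1), $y$ is Lipschitz in norm with constant $B'$.

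The metric $d$ comes from a norm $|\cdot|$ satisfying

$$|P_kz|\le|z|,\qquad |P_kz-z|\le2^{-k}\|z\| .$$

By the first inequality, the maps $P_{k(n)}M_n$ inherit E. By the second, replacing $P_{k(i)}\overline M(x)$ with $\overline M(x)$ changes the sums in A.6(b) by $o(1)$, uniformly in $t\le T$. So these maps satisfy A.6(b) as well.

The proof of Theorem 3.1 now applies with beliefs in $K_B$ and updates in $K_{B'}$, the function $w$ and Lemma A.1 being taken on $K_{B'}$. That proof used neither the compactness of $\Xi$ nor the fact that beliefs and updates lie in the same set. □

## REFERENCES

1. Benaïm, M. (1996): "A Dynamical System Approach to Stochastic Approximations," *SIAM Journal on Control and Optimization*, 34, 437-472.

2. Berman, N. and A. Shwartz (1989): "Abstract Stochastic Approximations and Applications," *Stochastic Processes and their Applications*, 31, 133-149.

3. Chen, H.-F. (2002): *Stochastic Approximation and Its Applications*. Dordrecht: Kluwer.

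4. Chen, X. and H. White (1994): "Nonparametric Adaptive Learning with Feedback," second draft, August 1994. Journal version (1998): *Journal of Economic Theory*, 82, 190-222.

5. Karandikar, R.L. and B.V. Rao (2024): "Stochastic Approximation in Infinite Dimensions," arXiv:2402.17258.

6. Kuan, C.-M. and H. White (1994): "Adaptive Learning with Nonlinear Dynamics Driven by Dependent Processes," *Econometrica*, 62, 1087-1114.

7. Kushner, H.J. and D.S. Clark (1978): *Stochastic Approximation Methods for Constrained and Unconstrained Systems*. New York: Springer-Verlag.

8. Kushner, H.J. and G. Yin (2003): *Stochastic Approximation and Recursive Algorithms and Applications*, second edition. New York: Springer-Verlag.

9. Lawson, J.D. (1976): "Embeddings of Compact Convex Sets and Locally Compact Cones," *Pacific Journal of Mathematics*, 66, 443-453.

10. Liu, S.D., S. Chen and S. Zhang (2025): "The ODE Method for Stochastic Approximation and Reinforcement Learning with Markovian Noise," *Journal of Machine Learning Research*, 26; arXiv:2401.07844.

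11. Robbins, H. and S. Monro (1951): "A Stochastic Approximation Method," *Annals of Mathematical Statistics*, 22, 400-407.

12. Wang, I.-J., E.K.P. Chong and S.R. Kulkarni (1996): "Equivalent Necessary and Sufficient Conditions on Noise Sequences for Stochastic Approximation Algorithms," *Advances in Applied Probability*, 28, 784-801.
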